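\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sQ}{\mathcal{Q}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\tP}{\widetilde{\mathcal{P}}}
\newcommand{\eye}{\bm{i}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TW}{\mathrm{TW}_2}
\newcommand{\dbar}{\,\|\,}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\hat}{\widehat}

\title{Limits of spectral detection of a ranking in a directed graph}
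\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a tournament on $n$ vertices whose edges independently agree with a hidden ranking with probability $\frac12+q$. Kunisky, Spielman, Wein, and Yu showed that the ranking can be detected once $q\gg n^{-3/4}$, but that the norm of the skew-symmetric adjacency matrix changes to leading order only above $q=\frac{\pi}{4}n^{-1/2}$. They asked whether its lower-order fluctuations detect the ranking earlier.

We prove that they do not, and we determine the power of the entire spectrum. For $q=cn^{-1/2}$, some function of the exact eigenvalues detects the ranking with vanishing error if and only if $c\ge\pi/4$. For $c<\pi/4$ we compute the optimal limiting error, and we show that thresholding the norm is asymptotically no better than guessing.

The lower bound for the spectrum holds for every test that is invariant under \emph{switching}, the reversal of all edges across a cut. It rests on a sharp inequality between relative entropy and a circular version of Kendall's tau. We also treat a ranked community in a partially observed graph, in the log-density setting. There, restricting to switching-invariant tests closes both detection-recovery gaps of the model: the statistical and the low-degree detection thresholds become the corresponding recovery thresholds.
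\end{abstract}

\tableofcontents

\section{Introduction}

We study how much the eigenvalues of a directed graph reveal about a ranking hidden in it. A directed graph on $[n]$, with at most one edge per pair of vertices, is encoded by its skew-symmetric adjacency matrix $Y\in\{0,\pm1\}^{n\times n}$, where $Y_{ij}=1$ indicates an edge from $i$ to $j$. Its \emph{spectrum} is the multiset of eigenvalues of the Hermitian matrix $H:=\eye Y$.

We use the \emph{planted ranked subgraph (PRS) model} of Kunisky, Spielman, Wein, and Yu \cite{KSWY}. Its parameters are $1\le k\le n$, $p\in(0,1]$, and $q\in[0,\frac12]$. Under the null distribution $\sQ$, each pair is independently joined with probability $p$ by an edge of uniformly random direction. The planted distribution $\sP$ is sampled in three steps.
\begin{enumerate}
\item Put each vertex into a community $S$ independently with probability $k/n$.
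\item Draw a uniformly random ranking $\sigma$ of $S$.
\item Draw the edges as under $\sQ$, except that an edge inside $S$ follows $\sigma$ with probability $\frac12+q$.
\end{enumerate}

When $k=n$ and $p=1$, a quadratic polynomial in $Y$ distinguishes $\sP$ from $\sQ$ as soon as $q\gg n^{-3/4}$. In contrast, $\lambda_{\max}(H)/\sqrt n$ has the same limit under both distributions up to $q=\frac\pi4n^{-1/2}$ \cite[Theorems 1.9 and 1.10]{KSWY}. This leaves a polynomially wide range of $q$ in which detection is easy and a more careful use of the eigenvalues might succeed. Remark~1.11 of \cite{KSWY} asks whether the fluctuations of $\lambda_{\max}(H)$ can be used in this way.

We show that the constant $\pi/4$ cannot be improved by any function of the spectrum, even with exact eigenvalues and unlimited computation. The usual proof of such a statement in Gaussian models conjugates the data by a random rotation. That is not available here, because $\sQ$ is discrete. In addition, the characteristic polynomial of $Y$ has integer coefficients, so a test could use arithmetic information that limit theorems for eigenvalues do not describe.

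We instead conjugate by a random diagonal sign matrix. This turns the hidden ranking into a hidden configuration of points on a circle. The resulting signal has infinite rank, but we can still locate its information-theoretic threshold exactly, and it equals the spectral threshold.

\subsection{Spectral and Switching-Invariant Detection}

\begin{definition}[Detection and separation]
The \emph{total error} of a test $A(Y)\in\{0,1\}$ is $\sQ[A=1]+\sP[A=0]$. A sequence of tests achieves \emph{strong detection} if its total error tends to $0$, and \emph{weak detection} if the limit superior of its total error is less than $1$.

A sequence of polynomials $f$ with $\EE_\sP f>\EE_\sQ f$ \emph{strongly separates} $\sP$ and $\sQ$ if both $\Var_\sP f$ and $\Var_\sQ f$ are $o((\EE_\sP f-\EE_\sQ f)^2)$. It \emph{weakly separates} them if this holds with $O(\cdot)$ in place of $o(\cdot)$.
\end{definition}

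\begin{definition}[Spectral and switching-invariant functions]
A function of $Y$ is \emph{spectral} if it depends only on the spectrum of $H$. It is \emph{switching-invariant} if it is unchanged by $(Y_{ij})\mapsto(d_id_jY_{ij})$ for every $d\in\{\pm1\}^n$.
\end{definition}

Every spectral function is switching-invariant. So are the spectra of all principal submatrices of $H$, the spectra of its degree-normalized and non-backtracking versions, and the moduli of the entries of its spectral projectors. Another example is the value of the semidefinite program $\max\{\tr(HX):X\succeq0,\ X_{ii}=1\}$.

Throughout, we write
\begin{equation}\label{eq:theta}
\theta=\theta_n:=\frac{16}{\pi^2}\cdot\frac{pq^2k^2}{n},\qquad \kappa:=\frac{\pi^4}{32}.
\end{equation}
For $k=n$, $p=1$, and $q=cn^{-1/2}$, we have $\theta=(4c/\pi)^2$.

\subsection{Main Results: Log-Densities}

In the \emph{log-density setting}, $q=n^{-\alpha}$, $k=n^{\beta}$, and $p=n^{-\gamma}$ for fixed $\alpha,\beta,\gamma\in(0,1)$. Our first theorem concerns polynomials. It identifies the constant in the threshold as well as the exponent, and it does not require the log-density scaling.

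\begin{theorem}[Computational switching-invariant detection]\label{thm:comp}
The following hold.
\begin{itemize}
\item If $np\to\infty$ and $\theta_n\to\theta_\infty\in[1,\infty]$, then for any $D\to\infty$ some switching-invariant polynomial of degree at most $D$ strongly separates $\sP$ and $\sQ$. If $p=1$ and $\theta_\infty<\infty$, it may be taken of the form $\tr g_n(H)$ for a univariate polynomial $g_n$.
\item Let $\epsilon\in(0,1)$ and $0<\theta\le1-\epsilon$. Every switching-invariant polynomial $f$ of degree at most $\epsilon/(16pq^2)$ satisfies
\[
(\EE_\sP f-\EE_\sQ f)^2\le 3(2/\epsilon)^{\kappa}\sqrt\theta\cdot\Var_\sQ f .
\]
Thus, for fixed $\epsilon$, such polynomials do not strongly separate $\sP$ and $\sQ$. If $\theta_n\to0$, they do not weakly separate them.
\end{itemize}
In the log-density setting the threshold is $\beta=\alpha+\frac12\gamma+\frac12$, and the lower bound reaches degree $\Omega(n^{2\alpha+\gamma})$.
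\end{theorem}

\begin{theorem}[Statistical switching-invariant detection]\label{thm:stat}
The following hold in the log-density setting.
\begin{itemize}
\item If $\beta>2\alpha+\gamma$, then some switching-invariant test achieves strong detection.
\item If $\beta<2\alpha+\gamma$, then no switching-invariant test, and hence no spectral test, achieves weak detection.
\end{itemize}
\end{theorem}

The table compares these critical values of $\beta$ with those of \cite[Theorems 1.5--1.8]{KSWY}.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cc}
 & Low-degree & Statistical\\\hline
Detection \cite{KSWY} & $\frac23\alpha+\frac13\gamma+\frac12$ & $\min\{2\alpha+\gamma,\ \frac23\alpha+\frac13\gamma+\frac12\}$\\
Recovery \cite{KSWY} & $\alpha+\frac12\gamma+\frac12$ & $2\alpha+\gamma$\\
Switching-invariant detection & $\alpha+\frac12\gamma+\frac12$ & $2\alpha+\gamma$
\end{tabular}
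\end{center}
The last two rows agree. Both detection-recovery gaps of the PRS model therefore come from statistics, such as win counts, that change under switching.

\subsection{Main Results: Extreme Parameter Scalings}

Our sharpest results concern a global ranking, the case $k=n$. They place no restriction on degree or running time.

\paragraph{Detection} The first is a bound that holds for every $n$, $p$, and $q$ below the threshold.

\begin{theorem}[Impossibility below the spectral threshold]\label{thm:global}
Let $k=n$ and $\theta<1$. Every switching-invariant event $E$ satisfies
\[
\sP[E]^2\le(1-\theta)^{-\kappa}\,\sQ[E].
\]
In particular, if $\limsup\theta_n<1$, then no switching-invariant test achieves strong detection.
\end{theorem}

This includes noiseless comparisons. Take $q=\frac12$ and $p=d/n$ with $d<\pi^2/4$ fixed. Then the spectrum does not strongly distinguish a random graph oriented by a ranking from one oriented by fair coins.

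\paragraph{Optimal Error} Let $\Phi$ be the standard normal distribution function, and set
\[
z_\ell:=\sum_{m\ge1\text{ odd}}m^{-\ell},\qquad
V(\theta):=\sum_{j\ge2}\frac{z_{2j}^2\,\theta^{2j}}{j}.
\]
Since $1\le z_{2j}\le z_2=\pi^2/8$, the series converges exactly when $\theta<1$.

\begin{theorem}[Optimal error of spectral detection]\label{thm:error}
Let $k=n$, $np\to\infty$, and $\theta_n\to\theta_\infty\in[0,\infty)$. The smallest total error of a switching-invariant test converges to
\[
\begin{cases}2\Phi\big(-\tfrac12\sqrt{V(\theta_\infty)}\big)&\text{if }\theta_\infty<1,\\ 0&\text{if }\theta_\infty\ge1.\end{cases}
\]
If $p=1$, this limit is attained by thresholding $\tr g_n(H)$ for suitable polynomials $g_n$. In particular, for $p=1$ and $q=cn^{-1/2}$, some spectral test achieves strong detection if and only if $c\ge\pi/4$.
\end{theorem}

For example, in a tournament with $q=\frac12n^{-1/2}$ the best spectral test has limiting total error about $0.95$, while the error of the quadratic test of \cite{KSWY} tends to $0$. At $c=\pi/4$ the spectrum achieves strong detection, even though there is no outlier eigenvalue.

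\paragraph{The Largest Eigenvalue} For $0<c<\pi/4$, Theorem~\ref{thm:error} shows that the spectrum achieves weak detection. The specific test in \cite[Remark 1.11]{KSWY} does not.

\begin{theorem}[Fluctuations of the largest eigenvalue]\label{thm:edge}
Let $k=n$, $p=1$, and $q\sqrt n\to c\in[0,\pi/4)$. Under both $\sP$ and $\sQ$,
\[
n^{2/3}\Big(\frac{\lambda_{\max}(H)}{\sqrt n}-2\Big)
\]
converges in distribution to the Tracy--Widom law $\TW$. Hence no sequence of thresholds on $\lambda_{\max}(H)$ achieves weak detection.
\end{theorem}

Lower-order fluctuations of an eigenvalue do help once the switching symmetry is broken. Let $J$ be the all-ones matrix.

\begin{proposition}[Breaking the symmetry]\label{prop:perron}
Let $k=n$, $p=1$, $q=\omega(n^{-3/4})$, and $q=O(n^{-1/2})$. Then thresholding $\lambda_{\max}(J+H)$ achieves strong detection.
\end{proposition}

\begin{remark}
For $k<n$ we do not determine the threshold for arbitrary spectral tests. In the region $2\alpha+\gamma<\beta<\alpha+\frac12\gamma+\frac12$, our lower bound covers only low-degree polynomials. By Theorem~\ref{thm:stat}, ruling out all spectral tests there would require more than switching invariance.
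\end{remark}

\subsection{Related Work}

The closest earlier work is \cite{KSWY} and its precursor \cite{KSY}. The constant $\pi/4$ is theirs, as the point at which an outlier appears. We know of no earlier lower bound against general spectral tests in this model.

For Gaussian noise, the power of eigenvalue tests was studied by Onatski, Moreira, and Hallin \cite{OMH} and by Montanari, Reichman, and Zeitouni \cite{MRZ}. We take from them the idea of averaging the alternative over a symmetry of the null. Perry, Wein, Bandeira, and Moitra \cite{PWBM} developed second moment bounds for spikes with general priors. Recently, Chen and Li \cite{CL} showed that a vanishing low-degree advantage against the Gaussian orthogonal ensemble rules out all eigenvalue tests after Gaussian noise is added. Our null is discrete and we add no noise, so their theorem does not apply.

Once the second moment is known, our proof of Theorem~\ref{thm:error} follows the small subgraph conditioning method \cite{Janson}, in the signed-cycle form that Banerjee \cite{Banerjee} used for dense block models. Banerjee and Ma \cite{BM} related signed cycles to linear spectral statistics; see also \cite{ChungLee}. Theorem~\ref{thm:edge} uses standard random matrix tools. It is a version of the eigenvalue sticking phenomenon of Knowles and Yin \cite{KY} for a perturbation of unbounded rank.

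The main new step is the second moment bound, which has two ingredients. The first is an entropy inequality on the torus, Theorem~\ref{thm:entropy}, which we deduce from the Lebedev--Milin inequality on the circle. That inequality and its dual have been used to locate phase transitions of mean-field models on the circle \cite{BBR,MR}. The second, Lemma~\ref{lem:pinning}, converts an entropy inequality into an exponential moment bound. It uses the conditioning, or pinning, argument of \cite{Montanari,RT}, which was applied to free energies in \cite{JKR}. The Laplace method \cite{BAB} gives asymptotics for such moments under regularity assumptions. We need an explicit bound for every $n$ and a discontinuous kernel.

The relation between switching classes of transitive tournaments and points on a circle is classical; see \cite{BC}.

\section{Notations}

The letter $\pi$ always denotes the numerical constant. For a ranking $\sigma$, we set $\sigma(i,j)=1$ if $i$ precedes $j$ and $\sigma(i,j)=-1$ if $j$ precedes $i$. We abbreviate
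\[
x:=4pq^2\in[0,1].
\]

For $F\subseteq\binom{[n]}2$, let $Y^F:=\prod_{\{i,j\}\in F,\,i<j}Y_{ij}$. We write $v(F)$ for the number of vertices that $F$ covers and $\mathrm{cc}(F)$ for its number of components, ignoring isolated vertices. We call $F$ \emph{Eulerian} if all its degrees are even. In that case $v(F)\le|F|$, with equality exactly when $F$ is a vertex-disjoint union of cycles.

Let $\TT:=\RR/2\pi\mathbb Z$. We write $U$ for the uniform probability measure on $\TT$ or $\TT^2$. Integrals, densities, and Fourier coefficients are taken with respect to $U$ unless stated otherwise. The function $s(t):=\sgn(\sin t)$ has Fourier coefficients
\begin{equation}\label{eq:fourier}
\hat s(m)=\frac{2}{\pi\eye m}\quad(m\text{ odd}),\qquad \hat s(m)=0\quad(m\text{ even}).
\end{equation}
On $\TT^2$ we use the symmetric kernel
\[
K\big((\phi,\psi),(\phi',\psi')\big):=s(\phi-\phi')\,s(\psi-\psi').
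\]
Its integral against $U$ in either argument is zero.

\section{Preliminaries}

\subsection{Random Switching and Circular Rankings}

Let $\tP$ be the law of $(d_id_jY_{ij})$, where $Y\sim\sP$ and $d$ is an independent uniform element of $\{\pm1\}^n$. A switching-invariant function has the same law under $\sP$ and $\tP$. Both $\tP$ and $\sQ$ are invariant under switching, so the likelihood ratio $L:=d\tP/d\sQ$ is switching-invariant. By the Neyman--Pearson lemma,
\begin{equation}\label{eq:NP}
\min_{A\text{ switching-invariant}}\big(\sQ[A=1]+\sP[A=0]\big)=1-d_{\mathrm{TV}}(\tP,\sQ)=\EE_\sQ\min\{1,L\}.
\end{equation}

Generate $\sigma$ by sorting independent uniform variables $u_i\in[0,\pi)$. Put $\phi_i=u_i$ if $d_i=1$ and $\phi_i=u_i+\pi$ otherwise. Then the $\phi_i$ are independent and uniform on $\TT$, and almost surely $d_id_j\sigma(i,j)=s(\phi_j-\phi_i)$. Hence $L=\EE_SL_S$, where
\begin{equation}\label{eq:LS}
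L_S=\EE_\phi\prod_{i<j\text{ in }S}\big(1+2q\,s(\phi_j-\phi_i)Y_{ij}\big)=\sum_{F\subseteq\binom S2}(2q)^{|F|}w(F)Y^F
\end{equation}
and $w(F):=\EE\prod_{\{i,j\}\in F,\,i<j}s(\phi_j-\phi_i)$.

For independent uniform points $X_1,X_2,\ldots$ of $\TT^2$, define
\begin{equation}\label{eq:Z}
Z_h(y):=\EE\prod_{1\le i<j\le h}\big(1+yK(X_i,X_j)\big)=\sum_{F\subseteq\binom{[h]}2}y^{|F|}w(F)^2.
\end{equation}
This is a polynomial in $y$ with nonnegative coefficients. Under $\sQ$ the monomials $Y^F$ are orthogonal, with squared norms $p^{|F|}$. Therefore
\begin{equation}\label{eq:second}
\EE_\sQ L_S^2=Z_{|S|}(x).
\end{equation}
The next two subsections bound $Z_h$.

\subsection{An Entropy Inequality for the Circular Kendall Tau}

For a probability measure $\rho$ on $\TT^2$, let $\tau(\rho):=\iint K\,d\rho\,d\rho$. On measures supported in $[0,\pi)^2$ this is Kendall's rank correlation.

\begin{theorem}\label{thm:entropy}
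Every probability measure $\rho$ on $\TT^2$ satisfies
\[
\frac{\pi^2}{8}\,|\tau(\rho)|\le\KL(\rho\dbar U),
\]
and the constant $\pi^2/8$ is best possible.
\end{theorem}

\begin{proof}
The first Lebedev--Milin inequality \cite[Section 5.1]{Duren} states that a real trigonometric polynomial $g$ with mean zero satisfies
\[
\log\int e^g\,dU\le\sum_{m\ge1}m|\hat g(m)|^2.
\]
Let $\nu$ be a probability measure on $\TT$. In the variational inequality $\KL(\nu\dbar U)\ge\int g\,d\nu-\log\int e^g\,dU$, take $\hat g(m)=\hat\nu(m)/|m|$ for $1\le|m|\le N$ and let $N\to\infty$. This gives
\begin{equation}\label{eq:LM}
\sum_{m\ge1}\frac{|\hat\nu(m)|^2}{m}\le\KL(\nu\dbar U).
\end{equation}
We may assume that $\rho$ has a density $M$.

\emph{Step 1: uniform marginals.} Suppose both marginals of $\rho$ are uniform. Define
\[
G_1(\phi',\psi):=\int s(\phi-\phi')M(\phi,\psi)\,d\phi,\qquad
G_2(\phi',\psi):=\int s(\psi-\psi')M(\phi',\psi')\,d\psi'.
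\]
By Fubini's theorem, $\tau(\rho)=\iint G_1G_2$. For almost every $\psi$, the function $M(\cdot,\psi)$ is the density of a probability measure $\nu_\psi$. Parseval's identity, \eqref{eq:fourier}, and \eqref{eq:LM} give
\[
\int G_1(\phi',\psi)^2\,d\phi'=\frac8{\pi^2}\sum_{m\ge1\text{ odd}}\frac{|\hat\nu_\psi(m)|^2}{m^2}\le\frac8{\pi^2}\KL(\nu_\psi\dbar U).
\]
Integrating over $\psi$ yields $\|G_1\|_2^2\le\frac8{\pi^2}\KL(\rho\dbar U)$. The same bound holds for $G_2$, and the Cauchy--Schwarz inequality finishes this case.

\emph{Step 2: general marginals.} The kernel $K$ is unchanged when either argument is translated by $(\pi,\pi)$. Averaging $M$ with this translate thus preserves $\tau$, and by convexity it does not increase the relative entropy. Replacing $M$ by $(1-\epsilon)M+\epsilon$ multiplies $\tau$ by $(1-\epsilon)^2$ and again does not increase the relative entropy. Since $\epsilon$ is arbitrary, we may assume that the marginals $\rho_1,\rho_2$ have positive $\pi$-periodic densities $M_1,M_2$.

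Let $T_a(t):=\int_0^tM_a$, with respect to Lebesgue measure. This is an increasing homeomorphism of $\RR$ with $T_a(t+\pi)=T_a(t)+\pi$. Consequently $s(T_a(t)-T_a(t'))=s(t-t')$. The image $\rho'$ of $\rho$ under $(T_1,T_2)$ therefore has $\tau(\rho')=\tau(\rho)$. Its marginals are uniform, and
\[
\KL(\rho'\dbar U)=\KL(\rho\dbar\rho_1\otimes\rho_2)\le\KL(\rho\dbar U).
\]
Step 1 applied to $\rho'$ proves the inequality.

Finally, the density $1+2\epsilon\cos(\phi-\psi)$ has $\tau=8\epsilon^2/\pi^2$ and relative entropy $\epsilon^2+O(\epsilon^3)$. So the constant is optimal.
\end{proof}

\subsection{From Entropy to Exponential Moments}

A large deviation principle would turn Theorem~\ref{thm:entropy} into a bound of the form $e^{o(n)}$. The next lemma gives a constant.

\begin{lemma}\label{lem:pinning}
Let $(\Omega,U)$ be a standard probability space and $K:\Omega^2\to[-1,1]$ a symmetric measurable function. Suppose $b>0$ satisfies $b\iint K\,d\rho\,d\rho\le\KL(\rho\dbar U)$ for every probability measure $\rho$. Then, for all $n\ge1$, all $t\in[0,1)$, and independent $X_i\sim U$,
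\[
\EE\exp\Big(\frac{2bt}{n}\sum_{i<j\le n}K(X_i,X_j)\Big)\le\Big(\frac{e^{-t}}{1-t}\Big)^{2b^2}.
\]
\end{lemma}

\begin{proof}
Call the left side $Z$. Let $\nu$ be the probability measure on $\Omega^n$ whose density with respect to $U^{\otimes n}$ is the exponential divided by $Z$. It is exchangeable and has bounded density. In the rest of the proof, $(X_1,\ldots,X_n)\sim\nu$.

For $0\le j\le n-1$, let $\nu_j$ be the conditional law of $X_{j+1}$ given $X_1,\ldots,X_j$. Set
\[
h_j:=\EE\,\KL(\nu_j\dbar U)\ge0,\qquad g:=b\,\EE K(X_1,X_2),\qquad g_j:=g-h_j.
\]
By the chain rule, $\KL(\nu\dbar U^{\otimes n})=\sum_jh_j$. Hence
\begin{equation}\label{eq:logZ}
\log Z=t(n-1)g-\sum_{j=0}^{n-1}h_j\le\sum_{j=1}^{n-1}\big(g_j-(1-t)g\big).
\end{equation}
If $g\le0$, then $Z\le1$ and we are done. Assume $g>0$.

Fix $j\le n-2$. Given $X_1,\ldots,X_j$, both $X_{j+1}$ and $X_{j+2}$ have law $\nu_j$, by exchangeability. Their conditional mutual information is therefore $h_{j+1}-h_j$. In particular, $g_j$ is nonincreasing in $j$. By Pinsker's and Jensen's inequalities,
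\[
\EE K(X_{j+1},X_{j+2})\le\EE\iint K\,d\nu_j\,d\nu_j+\sqrt{2(h_{j+1}-h_j)}.
\]
Multiplying by $b$ and applying the hypothesis to $\nu_j$ gives
\[
g_j\le b\sqrt{2(g_j-g_{j+1})}.
\]
If $g_{j+1}>0$, it follows that $g_j-g_{j+1}\ge g_j^2/(2b^2)\ge g_jg_{j+1}/(2b^2)$. Equivalently, $1/g_{j+1}\ge1/g_j+1/(2b^2)$. Since $g_0\le g$, we conclude that
\[
g_j\le\frac{g}{1+jg/(2b^2)}\qquad(0\le j\le n-1),
\]
this being trivial when $g_j\le0$. Insert this in \eqref{eq:logZ} and compare the sum with an integral in $u=jg/(2b^2)$:
\[
\log Z\le2b^2\int_0^\infty\Big(\frac1{1+u}-(1-t)\Big)_+du=2b^2\Big(\log\frac1{1-t}-t\Big).\qedhere
\]
\end{proof}

The lemma is sharp in general. For uniform signs, $K(X,X')=XX'$, and $b=\frac12$, the right side is the limit of the left side as $n\to\infty$.

\begin{corollary}[Second moment bound]\label{cor:Z}
For every integer $h\ge0$ and every $y\in[0,1]$ with $4yh<\pi^2$,
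\[
Z_h(y)\le\Big(1-\frac{4yh}{\pi^2}\Big)^{-\kappa}.
\]
\end{corollary}

\begin{proof}
The case $h=0$ is trivial. Otherwise use $0\le1+yK\le e^{yK}$ in \eqref{eq:Z}. By Theorem~\ref{thm:entropy}, Lemma~\ref{lem:pinning} applies with $b=\pi^2/8$, $n=h$, and $t=4yh/\pi^2$. Here $2b^2=\kappa$.
\end{proof}

\subsection{Signed Cycles}

For even $\ell\ge4$, define
\[
C_\ell(X):=\frac{1}{\sqrt{2\ell\,(np)^\ell}}\sum_{i_1,\ldots,i_\ell\text{ distinct}}X_{i_1i_2}X_{i_2i_3}\cdots X_{i_\ell i_1},\qquad C_\ell:=C_\ell(H).
\]
Each $C_\ell$ is a real switching-invariant polynomial in $Y$ of degree $\ell$. When $\theta_n\to\theta_\infty<\infty$, put
\[
\mu_\ell:=\sqrt{2/\ell}\;z_\ell\,\theta_\infty^{\ell/2},\qquad V_r:=\sum_{j=2}^r\mu_{2j}^2 .
\]
Then $V_r$ increases to $V(\theta_\infty)$ as $r\to\infty$.

\begin{proposition}[Limit law of signed cycles]\label{prop:cycles}
Suppose $np\to\infty$, $k\to\infty$, and $\theta_n\to\theta_\infty<\infty$, and fix $r\ge2$. Then $(C_4,C_6,\ldots,C_{2r})$ converges in distribution to $\sN(0,I)$ under $\sQ$ and to $\sN((\mu_4,\ldots,\mu_{2r}),I)$ under $\sP$. The means and covariances also converge.

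If instead $\theta_n\to\infty$, then $C_4$ strongly separates $\sP$ and $\sQ$.
\end{proposition}

\begin{proposition}[Signed cycles from the spectrum]\label{prop:traces}
Suppose $p=1$ and $\theta_n=O(1)$. For each fixed even $\ell\ge4$, there are real polynomials $g_{\ell,n}$ of degree $\ell$ such that $\tr g_{\ell,n}(H)-C_\ell\to0$ in both $L^2(\sQ)$ and $L^2(\sP)$.
\end{proposition}

\noindent Both are moment computations, which we give in Appendix~\ref{app}.

\section{Proofs for Log-Density Setting}

\subsection{Computational Detection: Proof of Theorem~\ref{thm:comp}}

\subsubsection{Upper Bound}

The case $\theta_\infty=\infty$ is the last claim of Proposition~\ref{prop:cycles}. Suppose $1\le\theta_\infty<\infty$. Then $k\to\infty$ by \eqref{eq:theta}. Let
\begin{equation}\label{eq:fr}
f_r:=\sum_{j=2}^r\mu_{2j}C_{2j}.
\end{equation}
For fixed $r$, Proposition~\ref{prop:cycles} shows that $\EE_\sP f_r-\EE_\sQ f_r$, $\Var_\sP f_r$, and $\Var_\sQ f_r$ all converge to $V_r$. Since $\theta_\infty\ge1$, we have $V_r\to\infty$. Letting $r=r(n)\le D/2$ grow slowly enough gives strong separation.

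If $p=1$, we replace each $C_\ell$ by $\tr g_{\ell,n}(H)$. By Proposition~\ref{prop:traces}, this does not change the three limits.

\subsubsection{Lower Bound}

Let $D\le\epsilon/(16pq^2)=\epsilon/(4x)$. Let $L^{\le D}$ be the part of $L=\EE_SL_S$ formed by the terms of \eqref{eq:LS} with $|F|\le D$. If $|F|>D$, then every monomial of degree at most $D$ omits some variable of $F$, and so is orthogonal to $Y^F$ under $\sQ$. Thus a switching-invariant $f$ of degree at most $D$ has $\EE_\sP f=\EE_\sQ[Lf]=\EE_\sQ[L^{\le D}f]$. By the Cauchy--Schwarz inequality,
\[
(\EE_\sP f-\EE_\sQ f)^2\le\big(\EE_\sQ(L^{\le D})^2-1\big)\Var_\sQ f.
\]
Let $Z_h^{\le D}$ be the truncation of $Z_h$ to degree $D$. Then
\[
\EE_\sQ(L^{\le D})^2=\sum_{|F|\le D}\Big(\frac kn\Big)^{2v(F)}x^{|F|}w(F)^2=\EE_hZ_h^{\le D}(x),
\]
where $h\sim\mathrm{Bin}(n,k^2/n^2)$ is the size of the intersection of two independent communities.

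Set
\[
\theta':=1-\frac\epsilon2,\qquad h_0:=\frac{\pi^2\theta'}{4x},\qquad B:=\Big(\frac2\epsilon\Big)^\kappa.
\]
Then $h_0\ge1/x$ and $\EE h/h_0=\theta/\theta'\le1-\epsilon/2$. For $h\le h_0$, Corollary~\ref{cor:Z} and convexity give
\[
Z_h^{\le D}(x)\le(1-\theta'h/h_0)^{-\kappa}\le1+Bh/h_0.
\]
For $h>h_0$, we use the nonnegativity of the coefficients to scale $x$ down into the range of the corollary:
\[
Z_h^{\le D}(x)\le(h/h_0)^D\,Z_h(xh_0/h)\le Be^{D(h/h_0-1)}.
\]
Put $t:=2D/h_0\le\epsilon/2$. Since $e^t-1\le te^t$ and $(1-\epsilon/2)e^{\epsilon/2}\le1$,
\[
\EE e^{2D(h/h_0-1)}\le\exp\big((e^t-1)\EE h-th_0\big)\le1.
\]
Markov's inequality gives $\PP[h>h_0]\le\theta/\theta'$. Applying Cauchy--Schwarz on the event $h>h_0$, we obtain
\[
\EE_hZ_h^{\le D}(x)\le1+B\,\frac\theta{\theta'}+B\sqrt{\frac\theta{\theta'}}\le1+3B\sqrt\theta,
\]
where the last step uses $\theta\le\theta'$ and $\theta'\ge\frac12$. This is the claimed bound.

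In the log-density setting, $\theta_n=\frac{16}{\pi^2}n^{2\beta-2\alpha-\gamma-1}$, which gives the last sentence of the theorem.\qed

\subsection{Statistical Detection: Proof of Theorem~\ref{thm:stat}}

\subsubsection{Upper Bound}

We maximize the scan statistic of \cite[Section 4.2]{KSWY} over all switchings. Let
\[
f(Y):=\max_{\hat S,\hat\sigma,d}\ \sum_{i<j\text{ in }\hat S}d_id_j\hat\sigma(i,j)Y_{ij},
\]
where $|\hat S|\le2k$, $\hat\sigma$ is a ranking of $\hat S$, and $d\in\{\pm1\}^{\hat S}$. This function is switching-invariant. The assumption $\beta>2\alpha+\gamma$ gives $pq^2k\gg\log n$.

Under $\sP$ we have $|S|=(1+o(1))k$ with high probability. Given $(S,\sigma)$, the sum indexed by $(S,\sigma,\bm1)$ has mean $pq|S|(|S|-1)$ and variance at most $p|S|^2$. By Chebyshev's inequality, $f(Y)>\frac12pqk^2$ with high probability.

Under $\sQ$, each sum has at most $2k^2$ independent centered terms, each bounded by $1$ and of variance $p$. By Bernstein's inequality, it exceeds $\frac12pqk^2$ with probability $\exp(-\Omega(pq^2k^2))=n^{-\omega(k)}$. There are $n^{O(k)}$ sums, so $f(Y)\le\frac12pqk^2$ with high probability.

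\subsubsection{Lower Bound}

By convexity of total variation distance, Cauchy--Schwarz, and \eqref{eq:second},
\[
d_{\mathrm{TV}}(\tP,\sQ)\le\EE_S\min\Big\{1,\tfrac12\sqrt{Z_{|S|}(x)-1}\Big\}.
\]
If $\beta<2\alpha+\gamma$, then $xk\to0$, so $x|S|\to0$ in probability. By Corollary~\ref{cor:Z}, the right side tends to $0$. Now apply \eqref{eq:NP}.\qed

\section{Proofs for Extreme Parameter Scalings}

In this section $k=n$, so that $S=[n]$ and $xn=\pi^2\theta_n/4$.

\subsection{Detection: Proof of Theorem~\ref{thm:global}}

If $E$ is switching-invariant, then $\sP[E]=\tP[E]=\EE_\sQ[L\bm1_E]$. By Cauchy--Schwarz, \eqref{eq:second}, and Corollary~\ref{cor:Z},
\[
\sP[E]^2\le Z_n(x)\,\sQ[E]\le(1-\theta)^{-\kappa}\,\sQ[E].
\]
If $\limsup\theta_n<1$, then $\sQ[E]\to0$ forces $\sP[E]\to0$, which rules out strong detection.\qed

\subsection{Optimal Error: Proof of Theorem~\ref{thm:error}}

\subsubsection{Upper Bound}

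If $\theta_\infty=0$, a constant test attains the claimed error. Otherwise, threshold the statistic $f_r$ of \eqref{eq:fr} at $V_r/2$. By Proposition~\ref{prop:cycles}, its limit laws under $\sQ$ and $\sP$ are $\sN(0,V_r)$ and $\sN(V_r,V_r)$. The total error thus tends to $2\Phi(-\sqrt{V_r}/2)$.

When $p=1$, Proposition~\ref{prop:traces} gives the same limit for the spectral statistic $\sum_{j=2}^r\mu_{2j}\tr g_{2j,n}(H)$. In either case, letting $r\to\infty$ slowly enough attains the claimed error.

\subsubsection{Lower Bound}

We may assume $\theta_\infty<1$. Write $V=V(\theta_\infty)$. We first find the limit of the second moment.

\begin{proposition}\label{prop:limit}
We have $\EE_\sQ L^2\to e^{V}$.
\end{proposition}

\begin{proof}
Let $\Pi_n:=\prod_{i<j\le n}(1+xK(X_i,X_j))$, so that $\EE_\sQ L^2=\EE\Pi_n$. Since $K^2=1$ almost everywhere and $x=O(1/n)$,
\[
\log\Pi_n=x\sum_{i<j}K(X_i,X_j)-\frac{\pi^4\theta_\infty^2}{64}+o(1).
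\]
We use the limit theorem for degenerate $U$-statistics \cite[Section 5.5.2]{Serfling}. If a symmetric square-integrable kernel $K$ has zero row integrals and eigenvalues $\lambda_a$, then $\frac2n\sum_{i<j}K(X_i,X_j)$ converges in distribution to $\sum_a\lambda_a(\xi_a^2-1)$, where the $\xi_a$ are independent standard normal variables.

By \eqref{eq:fourier}, the nonzero eigenvalues of our kernel are $-4/(\pi^2mm')$, indexed by pairs of odd integers $m,m'$. Hence
\[
x\sum_{i<j}K(X_i,X_j)\ \Longrightarrow\ \Xi:=\frac12\sum_{m,m'\text{ odd}}a_{mm'}(\xi_{mm'}^2-1),\qquad a_{mm'}:=-\frac{\theta_\infty}{mm'}.
\]
All $|a_{mm'}|$ are at most $\theta_\infty<1$. For $\ell\ge2$, the sum $\sum a_{mm'}^\ell$ equals $4z_\ell^2\theta_\infty^\ell$ if $\ell$ is even and $0$ if $\ell$ is odd. Therefore
\[
\log\EE e^\Xi=\sum_{\ell\ge2}\frac1{2\ell}\sum_{m,m'}a_{mm'}^\ell=z_2^2\theta_\infty^2+V=\frac{\pi^4\theta_\infty^2}{64}+V.
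\]
So $\Pi_n$ converges in distribution to a variable with mean $e^V$.

Choose $\epsilon>0$ with $(1+\epsilon)\theta_\infty<1$. By Theorem~\ref{thm:entropy} and Lemma~\ref{lem:pinning} with $t=(1+\epsilon)\theta_n$, the moments $\EE\Pi_n^{1+\epsilon}$ are bounded. Thus $\Pi_n$ is uniformly integrable, and its mean converges to $e^V$.
\end{proof}

We now show that signed cycles account for the whole second moment. Fix $r$, and write $C=(C_4,\ldots,C_{2r})$ and $\mu=(\mu_4,\ldots,\mu_{2r})$. Let $\xi\sim\sN(0,I)$. The density of $\sN(\mu,I)$ with respect to $\sN(0,I)$ is $\Lambda(y):=\exp(\langle\mu,y\rangle-V_r/2)$.

For $R\ge1$, the function $\Lambda_R:=\min\{\Lambda,R\}$ is bounded and continuous. Since $C$ is switching-invariant, Propositions~\ref{prop:cycles} and~\ref{prop:limit} give
\begin{align*}
\EE_\sQ\big(L-\Lambda_R(C)\big)^2&=\EE_\sQ L^2-2\EE_\sP\Lambda_R(C)+\EE_\sQ\Lambda_R(C)^2\\
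&\to e^V-2\EE[\Lambda(\xi)\Lambda_R(\xi)]+\EE\Lambda_R(\xi)^2.
\end{align*}
As $R\to\infty$, the last expression tends to $e^V-e^{V_r}$. Also, for every $R\ge1$,
\[
\EE_\sQ\min\{1,\Lambda_R(C)\}\to\EE\min\{1,\Lambda(\xi)\}=2\Phi(-\sqrt{V_r}/2).
\]
The map $y\mapsto\min\{1,y\}$ is $1$-Lipschitz, so
\[
\liminf_{n\to\infty}\EE_\sQ\min\{1,L\}\ge2\Phi(-\sqrt{V_r}/2)-\sqrt{e^V-e^{V_r}}.
\]
Letting $r\to\infty$ and using \eqref{eq:NP} completes the proof.\qed

\subsection{The Largest Eigenvalue: Proof of Theorem~\ref{thm:edge}}

The null distribution is the case $q=0$, so it suffices to treat $\sP$. Relabeling vertices preserves the spectrum, so we may take $\sigma$ to be the identity. Write
\[
\frac{H}{\sqrt{(1-4q^2)(n-1)}}=W+\Delta,
\]
where $\Delta$ is the mean. The denominator is $\sqrt n\,(1+O(1/n))$. The matrix $W$ is Hermitian with zero diagonal. Its entries above the diagonal are independent, centered, purely imaginary, of size $O(n^{-1/2})$, and of variance $1/(n-1)$.

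The matrix $\EE H$ has eigenvalues $2q\cot\frac{(2a-1)\pi}{2n}$ for $1\le a\le n$ \cite[Section 4.3]{KSWY}. Thus
\begin{equation}\label{eq:Delta}
\|\Delta\|\to\frac{4c}{\pi}<1,\qquad\tr|\Delta|=O(\log n).
\end{equation}
We use three known results.
\begin{enumerate}
\item \emph{Edge universality} \cite[Theorem 2.4]{EYY}. Let $W'$ be the purely imaginary Gaussian matrix with the same entry variances as $W$. Let $F$ and $F'$ be the distribution functions of $n^{2/3}(\lambda_{\max}-2)$ for $W$ and $W'$. For some $\epsilon>0$, all large $n$, and all $t$,
\[
F'(t-n^{-\epsilon})-n^{-\epsilon}\le F(t)\le F'(t+n^{-\epsilon})+n^{-\epsilon}.
\]
The theorem requires subexponential tails, matching first and second moments, and a doubly stochastic variance matrix with entries $O(1/n)$ and a spectral gap. All of these hold here.

\item \emph{The Gaussian case.} Let $m=\lfloor n/2\rfloor$, and let $\lambda_j$ be the $m$ positive eigenvalues of $W'$. The numbers $y_j=(n-1)\lambda_j^2/2$ have joint density proportional to $\prod_jy_j^{\pm1/2}e^{-y_j}\prod_{i<j}(y_i-y_j)^2$, with the sign determined by the parity of $n$ \cite[Chapter 13]{Mehta}. For this Laguerre ensemble, $(\max_jy_j-4m)/(2^{4/3}m^{1/3})\Rightarrow\TW$ \cite[Theorem 1.4]{RRV}. Equivalently, $n^{2/3}(\lambda_{\max}(W')-2)\Rightarrow\TW$.

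\item \emph{The anisotropic local law} \cite[Theorem 1.13]{AEK}, whose hypotheses allow a zero diagonal and purely imaginary entries. We need it only at $z=2+\eye\eta$ with $\eta=n^{-3/5}$. Let $G:=(z-W)^{-1}$ and $g:=(z-\sqrt{z^2-4})/2=1+O(\sqrt\eta)$. For any fixed $\epsilon>0$, all large $n$, and deterministic unit vectors $u,v$, with probability at least $1-n^{-3}$,
\[
|u^*(G-gI)v|\le n^\epsilon\bigg(\sqrt{\frac{|\mathrm{Im}\,g|}{n\eta}}+\frac1{n\eta}\bigg)=O(n^{\epsilon-7/20}).
\]
\end{enumerate}

Let $\lambda:=\lambda_{\max}(W)$. The first two results give $n^{2/3}(\lambda-2)\Rightarrow\TW$. In particular, $|\lambda-2|\le\eta$ with high probability. It remains to show that, with high probability,
\begin{equation}\label{eq:stick}
|\lambda_{\max}(W+\Delta)-\lambda|\le\eta':=n^{-4/5}.
\end{equation}

Put $T:=|\Delta|^{1/2}$. Apply the local law to all pairs of vectors in an eigenbasis of $\Delta$. With high probability, $\|T(G-gI)T\|_F\le n^{-1/3}\tr|\Delta|$. By \eqref{eq:Delta}, it follows that $\|TGT-|\Delta|\|=O(\sqrt\eta)$. Write $G=G_0-\eye N$, where $G_0$ is Hermitian and $N=\eta((2-W)^2+\eta^2)^{-1}\succeq0$. Taking Hermitian and anti-Hermitian parts gives
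\begin{equation}\label{eq:TGT}
\|TG_0T\|\le\|\Delta\|+O(\sqrt\eta),\qquad\|TNT\|=O(\sqrt\eta).
\end{equation}

For the lower bound in \eqref{eq:stick}, let $u$ be a unit top eigenvector of $W$. Since $|\lambda-2|\le\eta$, we have $uu^*\preceq2\eta N$. Hence $\|Tu\|^2=O(\eta^{3/2})$, and
\[
\lambda_{\max}(W+\Delta)\ge\lambda+u^*\Delta u\ge\lambda-\|Tu\|^2\ge\lambda-O(n^{-9/10}).
\]

For the upper bound, let $E:=\lambda+\eta'$, so that $|z-E|\le3\eta$. For $t\le\lambda$ we have $|z-t|\le3\eta+(E-t)\le4(\eta/\eta')(E-t)$. Therefore
\[
\Big|\frac1{E-t}-\frac1{z-t}\Big|=\frac{|z-E|}{(E-t)|z-t|}\le\frac{12\eta}{\eta'}\cdot\frac{\eta}{|z-t|^2}.
\]
Applying this to each eigenvalue of $W$ gives $0\prec(E-W)^{-1}\preceq G_0+12(\eta/\eta')N$. By \eqref{eq:Delta} and \eqref{eq:TGT},
\[
\|T(E-W)^{-1}T\|\le\|\Delta\|+O(n^{-1/10})<1
\]
for large $n$. This implies $E-W\succ T^2\succeq\Delta$, which proves \eqref{eq:stick}.

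Finally, $\TW$ has a continuous distribution function, so the distribution functions under $\sP$ and $\sQ$ converge to it uniformly. Every threshold test therefore has total error $1-o(1)$.\qed

\subsection{Breaking the Symmetry: Proof of Proposition~\ref{prop:perron}}

Under both distributions, $\|H\|=O(\sqrt n)$ with high probability. Indeed, given $\sigma$, the mean of $H$ has norm $O(qn)$, and the centered part has bounded independent entries above the diagonal.

Let $u:=\bm1/\sqrt n$ and $\lambda:=\lambda_{\max}(J+H)$. By skew-symmetry, $u^*H^ju=0$ for odd $j$. In particular, $\lambda\ge u^*(J+H)u=n>\|H\|$. Since $J=nuu^*$, the eigenvalue equation reads $1=nu^*(\lambda-H)^{-1}u$. Expanding the resolvent gives
\[
\lambda=n+\frac{\|Y\bm1\|^2}{\lambda^2}+O(1/n).
\]
As $\|Y\bm1\|^2=O(n^2)$, this first shows $\lambda=n+O(1)$. Moreover, $\|Y\bm1\|^2=n(n-1)+2f(Y)$, where $f(Y):=\sum_i\sum_{j<j'}Y_{ij}Y_{ij'}$. Substituting back,
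\[
\lambda=n+1+\frac{2f(Y)}{n^2}+O(1/n).
\]
By \cite[Section 4.1]{KSWY}, $\EE_\sQ f=0$ and $\EE_\sP f=(\frac23+o(1))n^3q^2$. Both variances are $O(n^3+n^4q^2+n^5q^4)$, which is $o(n^6q^4)$. Since $nq^2\gg1/n$, the threshold $n+1+\frac23nq^2$ achieves strong detection.\qed

\appendix

\section{Omitted Proofs}\label{app}

Implicit constants in this appendix may depend on the cycle lengths and on the order of the moment considered.

\subsection{Proof of Proposition~\ref{prop:cycles}}

The null distribution is the case $q=0$. By switching invariance, we may work under $\tP$. Write $H=M+W$, where $M:=\EE[H\mid S,\phi]$. Thus $M_{ij}=2pq\,\eye\,s(\phi_j-\phi_i)$ for $i,j\in S$, and $M_{ij}=0$ otherwise.

Given $(S,\phi)$, the entries of $W$ above the diagonal are independent, centered, purely imaginary, and bounded by $2$. Their variance is $p(1-x)$ inside $S$ and $p$ elsewhere. We split $C_\ell(H)$ into $C_\ell(M)$, $C_\ell(W)$, and the mixed terms.

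\emph{The signal term.} We have
\[
C_\ell(M)=\frac1{\sqrt{2\ell}}\Big(\frac{\pi^2\theta_n}4\Big)^{\ell/2}\cdot\frac1{k^\ell}\sum_{i_1,\ldots,i_\ell\in S\text{ distinct}}\ \prod_{a=1}^\ell\eye\,s(\phi_{i_{a+1}}-\phi_{i_a}),
\]
where $i_{\ell+1}=i_1$. By \eqref{eq:fourier}, each product has mean $\sum_m(\eye\hat s(m))^\ell=2(2/\pi)^\ell z_\ell$. Terms on disjoint index sets are independent, including their membership in $S$. So the sum has variance $O(k^{2\ell-1})$, and
\begin{equation}\label{eq:signal}
C_\ell(M)=\theta_n^{\ell/2}\big(\sqrt{2/\ell}\;z_\ell+o(1)\big),
\end{equation}
where the $o(1)$ term tends to zero in $L^2$.

\emph{The mixed terms.} In a mixed term, the edges carrying $W$ form a set $F$ of $t\ge1$ vertex-disjoint paths with $e\le\ell-1$ edges in total. The $2t$ endpoints of these paths must lie in $S$, as must the $\ell-e-t$ vertices of the cycle outside $F$.

There are $O(|S|^{2t}n^{e-t})$ such sets $F$. Before normalization, the coefficient of each $W^F$ is $O(|S|^{\ell-e-t}(pq)^{\ell-e})$. The $W^F$ are conditionally orthogonal, with squared norms at most $p^e$. For given $t$ and $e$, the conditional second moment is therefore
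\[
O\big((|S|pq)^{2(\ell-e)}(np)^en^{-t}\big).
\]
Now $\EE|S|^j=O(k^j)$ and $(kpq)^2=O(\theta_nnp)$. After normalization, the sum of all mixed terms has mean zero and second moment
\begin{equation}\label{eq:mixed}
O\big((1+\theta_n)^{\ell-1}/n\big).
\end{equation}

\emph{The noise term.} Suppose $\theta_n=O(1)$. Expand $\EE\prod_aC_{\ell_a}(W)$ as a sum over tuples of cycles, and let $N=\sum_a\ell_a$. A tuple contributes only if it uses each of its edges at least twice. Its union then has $v$ vertices and $e$ edges with $v\le e\le N/2$. Tuples with given $v$ and $e$ contribute
\[
O\big(n^vp^e(np)^{-N/2}\big)=O\big((np)^{v-N/2}\big).
\]
Since $np\to\infty$, only $v=e=N/2$ survives. In that case the cycles coincide in pairs, and different pairs are vertex-disjoint.

For an even cycle, the product of the entries of $W$ along it is real and does not depend on the starting point or the direction. A coinciding pair thus contributes the product of the variances of its edges. Replacing $p(1-x)$ by $p$ inside $S$ changes the expected total by a factor $1+O(xk^2/n^2)=1+O(1/n)$. There are $(1+o(1))\,2\ell\,n^\ell$ choices for a coinciding pair of length $\ell$, which cancels the normalization.

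The moment therefore converges to the number of pairings of the factors into equal lengths. By Wick's formula and the method of moments, the $C_\ell(W)$ converge jointly, with all moments, to independent standard normal variables. Together with \eqref{eq:signal} and \eqref{eq:mixed}, this proves the first claim.

If $\theta_n\to\infty$, then $k\to\infty$, and \eqref{eq:signal} and \eqref{eq:mixed} remain valid. By orthogonality, $C_4(W)$ has mean zero and second moment at most $1$, and so does $C_4$ under $\sQ$. Hence the means of $C_4$ differ by $\Theta(\theta_n^2)$, while both variances are $o(\theta_n^4)$.\qed

\subsection{Proof of Proposition~\ref{prop:traces}}

Expand $\tr H^\ell$ over closed walks of length $\ell$. Since $p=1$ and $\ell$ is even, each walk contributes $\pm Y^F$, where $F$ is the set of edges it traverses an odd number of times. This set is Eulerian, and $|F|\le\ell$ is even. Collecting terms, write $\tr H^\ell=\sum_Fa_FY^F$.

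Fix $F\ne\varnothing$. A walk contributing to $a_F$ uses at most $(\ell-|F|)/2$ edges outside $F$. Its edges form a connected graph, so it visits at most $(\ell-|F|)/2-\mathrm{cc}(F)+1$ vertices not covered by $F$. Hence
\[
a_F=O\big(n^{(\ell-|F|)/2-\mathrm{cc}(F)+1}\big).
\]
The $O(n^{v(F)})$ sets isomorphic to $F$ thus contribute
\[
O\big(n^{\ell-(|F|-v(F))-2(\mathrm{cc}(F)-1)}\big)
\]
to $\sum_Fa_F^2$. This is $O(n^\ell)$ if $F$ is a single cycle and $O(n^{\ell-1})$ otherwise.

The trace is invariant under relabeling vertices, so its terms on cycles of length $j$ add up to a multiple of $C_j$. For $j=\ell$, these terms come exactly from the walks with distinct vertices. Therefore
\begin{equation}\label{eq:triangular}
n^{-\ell/2}(\tr H^\ell-a_\varnothing)=\sqrt{2\ell}\,C_\ell+\sum_{4\le j<\ell,\ j\text{ even}}b_{\ell j}C_j+R_\ell.
\end{equation}
Here the $b_{\ell j}=O(1)$ are deterministic, and $R_\ell$ is a combination of Eulerian monomials of degree at most $\ell$ with $\EE_\sQ R_\ell^2=O(1/n)$.

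We next bound $R_\ell$ under $\sP$. Since $Y_{ij}^2=1$, the square $R_\ell^2$ is a combination of Eulerian monomials of degree at most $2\ell$. We have $|\EE_\sP Y^F|\le(k/n)^{v(F)}(2q)^{|F|}$. Using $v(F)\le|F|$ and $2q\le1$,
\[
\sum_{F\text{ Eulerian},\ |F|\le2\ell}(\EE_\sP Y^F)^2=O\bigg(\sum_{v=0}^{2\ell}\Big(\frac{4q^2k^2}n\Big)^v\bigg)=O(1).
\]
By Cauchy--Schwarz in the monomial basis, $\EE_\sP R_\ell^2=O\big((\EE_\sQ R_\ell^4)^{1/2}\big)$. Bonami's lemma \cite[Chapter 9]{ODonnell} states that a polynomial $R$ of degree at most $\ell$ in independent uniform signs has $\EE R^4\le9^\ell(\EE R^2)^2$. So $\EE_\sP R_\ell^2=O(1/n)$.

Solving \eqref{eq:triangular} for $C_\ell$ and inducting on $\ell$ gives the polynomials $g_{\ell,n}$. Constants are absorbed using $\tr I=n$.\qed

\addcontentsline{toc}{section}{References}
\begin{thebibliography}{PWBM18}
\small

\bibitem[AEK17]{AEK} O.~Ajanki, L.~Erd\H{o}s, and T.~Kr\"uger. Universality for general Wigner-type matrices. \emph{Probab. Theory Related Fields}, 169, 2017. arXiv:1506.05098.

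\bibitem[Ban18]{Banerjee} D.~Banerjee. Contiguity and non-reconstruction results for planted partition models: the dense case. \emph{Electron. J. Probab.}, 23, 2018.

\bibitem[BB90]{BAB} G.~Ben Arous and M.~Brunaud. M\'ethode de Laplace: \'etude variationnelle des fluctuations de diffusions de type ``champ moyen''. \emph{Stochastics Stochastics Rep.}, 31, 1990.

\bibitem[BBR25]{BBR} K.~Balasubramanian, S.~Banerjee, and P.~Rigollet. On the structure of stationary solutions to McKean--Vlasov equations with applications to noisy transformers. arXiv:2510.20094, 2025.

\bibitem[BC00]{BC} L.~Babai and P.~J. Cameron. Automorphisms and enumeration of switching classes of tournaments. \emph{Electron. J. Combin.}, 7, 2000.

\bibitem[BM17]{BM} D.~Banerjee and Z.~Ma. Optimal hypothesis testing for stochastic block models with growing degrees. arXiv:1705.05305, 2017.

\bibitem[CL19]{ChungLee} H.~W. Chung and J.~O. Lee. Weak detection of signal in the spiked Wigner model. In \emph{ICML}, 2019.

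\bibitem[CL26]{CL} X.~Chen and S.~Li. Low-degree hardness rules out eigenvalue tests but not eigenvector tests. arXiv:2611.34728, 2026.

\bibitem[Dur83]{Duren} P.~L. Duren. \emph{Univalent Functions}. Springer, 1983.

\bibitem[EYY12]{EYY} L.~Erd\H{o}s, H.-T. Yau, and J.~Yin. Rigidity of eigenvalues of generalized Wigner matrices. \emph{Adv. Math.}, 229, 2012. arXiv:1007.4652.

\bibitem[Jan95]{Janson} S.~Janson. Random regular graphs: asymptotic distributions and contiguity. \emph{Combin. Probab. Comput.}, 4, 1995.

\bibitem[JKR19]{JKR} V.~Jain, F.~Koehler, and A.~Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. In \emph{STOC}, 2019.

\bibitem[KSWY24]{KSWY} D.~Kunisky, D.~A. Spielman, A.~S. Wein, and X.~Yu. Statistical inference of a ranked community in a directed graph. arXiv:2411.19885, 2024.

\bibitem[KSY24]{KSY} D.~Kunisky, D.~A. Spielman, and X.~Yu. Inference of rankings planted in random tournaments. arXiv:2407.16597, 2024.

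\bibitem[KY13]{KY} A.~Knowles and J.~Yin. The isotropic semicircle law and deformation of Wigner matrices. \emph{Comm. Pure Appl. Math.}, 66, 2013.

\bibitem[Meh04]{Mehta} M.~L. Mehta. \emph{Random Matrices}. Third edition, Elsevier, 2004.

\bibitem[Mon08]{Montanari} A.~Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.}, 19, 2008.

\bibitem[MR26]{MR} K.~Mun and M.~Rosenzweig. Phase transitions in Doi--Onsager, noisy transformer, and other multimodal models. arXiv:2604.16288, 2026.

\bibitem[MRZ15]{MRZ} A.~Montanari, D.~Reichman, and O.~Zeitouni. On the limitation of spectral methods: from the Gaussian hidden clique problem to rank-one perturbations of Gaussian tensors. In \emph{NeurIPS}, 2015.

\bibitem[O'D14]{ODonnell} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[OMH13]{OMH} A.~Onatski, M.~J. Moreira, and M.~Hallin. Asymptotic power of sphericity tests for high-dimensional data. \emph{Ann. Statist.}, 41, 2013.

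\bibitem[PWBM18]{PWBM} A.~Perry, A.~S. Wein, A.~S. Bandeira, and A.~Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. \emph{Ann. Statist.}, 46, 2018.

\bibitem[RRV11]{RRV} J.~Ram\'irez, B.~Rider, and B.~Vir\'ag. Beta ensembles, stochastic Airy spectrum, and a diffusion. \emph{J. Amer. Math. Soc.}, 24, 2011.

\bibitem[RT12]{RT} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}, 2012.

\bibitem[Ser80]{Serfling} R.~J. Serfling. \emph{Approximation Theorems of Mathematical Statistics}. Wiley, 1980.

\end{thebibliography}
\end{document}
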